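# Star-Shaped Mappings Beyond Quasihomogeneity: The Complexity of the Turn-Pike Theorem

Claude

*Autonomous unpublished manuscript*

Rubinov and Yagubov proved that three sets attached to a continuous quasihomogeneous mapping, with values in a compact family of star-shaped sets, coincide. These are the turn-pike set $M$, the set $H$ of Poisson stable points, and the set $W$ on which no Lyapunov functional decreases strictly. We weaken quasihomogeneity to $a(\lambda x)\supset\lambda^\delta a(x)$, where $\delta>1$ is arbitrarily close to 1. In the plane, the systems with $W=M=H$ then form a non-Borel class. For rational polyhedral systems in dimension five the equality is $\Sigma^1_1$-complete. For one such system, membership in $W$ is $\Pi^1_1$-complete and membership in $M$ is $\Sigma^1_1$-complete, whereas for $\delta=1$ the worst case is exactly $\Pi^0_2$. The proofs also give a piecewise affine map of the four-dimensional cube for which it is $\Sigma^1_1$-complete to decide whether some continuous Lyapunov function decreases strictly at a given rational point.

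*Key words:* Star-Shaped Sets, Quasihomogeneous Mappings, Turn-Pike Sets, Lyapunov Functions, Generalized Recurrence, Analytical Hierarchy.

## 1. Introduction

The long-run behavior of a set-valued dynamic system can be described by its limit points, by the points to which it can almost return, or by its Lyapunov functionals. Rubinov and Yagubov [1, Theorem 4] used their space of star-shaped sets to show that these descriptions agree for quasihomogeneous mappings. Among their examples are mappings homogeneous of degree $\delta$, which are quasihomogeneous when $\delta\le1$. This suggests asking what survives under the weaker condition $a(\lambda x)\supset\lambda^\delta a(x)$ with $\delta$ slightly greater than 1. In economic terms, we allow slightly increasing returns to scale.

One might hope to characterize the systems for which the theorem remains true, or to find a corrected formula for the sets involved. We show that for every $\delta>1$ there is no Borel characterization. For polyhedral systems in $E_5$ there is no arithmetical, or even hyperarithmetical, characterization or formula. The Lipschitz functionals used in [1] also cease to be sufficient, and neither Hölder nor directionally differentiable functionals can replace them.

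For a single-valued map, $W$ is Auslander's generalized recurrent set [2, 3]. Fathi and Pageault [4] identified its Lipschitz counterpart for homeomorphisms with the strong chain recurrent set. Known examples on the circle show that the first notion is sensitive to the countability of a set of fixed points, and the second to its measure [5, Examples 3.2, 4.3, 4.4]. We use the same mechanism. The difficulty is to produce it with finitely many affine pieces.

Piecewise affine maps can simulate Turing machines [6, 7], and stability is undecidable for saturated linear systems [8] and polynomial vector fields [9]. Rojas and Sablik [10] found computable systems whose attractors are complete at the second arithmetical level. All these problems are arithmetical. The closest non-arithmetical results known to us are those of Harel [11] on recurring computations, whose idea we use for $M$, and of Westrick [12] on completely positive entropy of two-dimensional subshifts. We know of no earlier bound of this kind for Lyapunov functions of piecewise affine maps.

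In the first part of the paper we give upper bounds, embed an arbitrary Lipschitz map in a star-shaped system, and treat the planar case. In the second part we construct the piecewise affine map and deduce the results on polyhedral systems. We do not know whether dimension five is the least possible.

## 2. Box systems and their turn-pike sets

Let $n\ge2$. We give $E_n$ the maximum norm $|\cdot|$ and the coordinatewise order. Write $\mathbf 1=(1,\dots,1)$ and

$$r(x)=\frac1n\sum_i x_i,\qquad s(x)=1-r(x),\qquad \gamma=\frac1{4n}.$$

The state space is the polytope

$$X=\{x \mid -\mathbf 1\le x\le(1+\gamma)\mathbf 1,\ s(x)\ge0\}.$$

For $v\le(1+\gamma)\mathbf 1$ with $s(v)\ge0$, let

$$B(v)=\{y\mid -1\le y_i\le\max(v_i,\tfrac12)\ \ \forall i\}.$$

If $y\le(1+\gamma)\mathbf 1$ and some $y_i\le\frac12$, then $s(y)\ge\gamma$. Hence $B(v)\subset X$, and

$$y\in B(v),\ s(y)<\gamma\quad\Longrightarrow\quad y\le v. \tag{1}$$

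**Definition.** A *box system* is a mapping $a(x)=B(F_1(x))\cup\dots\cup B(F_k(x))$ on $X$, where the $F_j$ are Lipschitz. It is *polyhedral* if the $F_j$ are piecewise affine. It is *$\delta$-quasihomogeneous*, where $\delta>0$, if

$$a(\lambda x)\supset\lambda^\delta a(x)\qquad\forall x\in X,\ \lambda\in[0,1].$$

Throughout, piecewise affine maps are continuous and have finitely many pieces, all given by rational data. The images of a box system are star-shaped. Their gauges are 2-Lipschitz and depend continuously on $x$. Thus $a$ is a continuous mapping, with compact range, into the space $T$ of star-shaped sets of [1].

A *trajectory* is a sequence with $x_{t+1}\in a(x_t)$. A continuous $h\ge0$ on $X$ is *in equilibrium* if $\max_{a(x)}h\le h(x)$ for all $x$. It is *strict* at $x$ if this inequality is strict, and $W_h$ denotes the closed set where it is not. Let

- $W$ be the intersection of all the sets $W_h$;
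- $M$ be the closure of the set of limit points of trajectories;
- $H$ be the set of $x$ belonging to $\operatorname{cl}\bigcup_{t\ge1}a^t(x)$.

Clearly $H\subset W$. Also $M\subset W$: since $h$ converges along a trajectory, every limit point $x$ has a limit point $y\in a(x)$ with $h(y)=h(x)$.

We shall use the following case of [1, Theorem 4 and its proof].

**Theorem A.** *For a 1-quasihomogeneous box system, $W=M=H$. At every point outside this set some Lipschitz functional in equilibrium is strict.*

**Remark.** Our $M$ is the smallest closed set attracting all trajectories. In [1] the attracting sets are required to be star-shaped, which gives $[0,1]M$. The proof in [1] covers both versions. So do our lower bounds, because the points tested lie on the face $s=0$ and the set $M$ in Proposition 3(ii) equals $[0,1]M$.

We use the arithmetical and analytical hierarchies as in [14]. A $\Sigma^1_1$ (respectively $\Pi^1_1$) property is an arithmetical one preceded by an existential (respectively universal) quantifier over infinite sequences. A property complete for either class is not hyperarithmetical. The complexity of a subset of $E_n$ means that of its set of rational points.

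**Proposition 1.** *For polyhedral systems, $H$ is $\Pi^0_2$, $M$ is $\Sigma^1_1$, and $W$ is $\Pi^1_1$. The equality $W=M=H$ is a $\Sigma^1_1$ property of the system.*

**Proof.** The graph of $a^t$ is a finite union of rational polytopes, computable from $t$. We have $H=\bigcap_k\bigcup_tO_{k,t}$, where $O_{k,t}=\{x\mid\operatorname{dist}(x,a^t(x))<1/k\}$. A point is in $M$ if and only if each rational ball around it is visited infinitely often by some trajectory. A continuous functional is coded by its values at rational points. These observations give the first three claims.

If $W=M=H$, countably many of the open sets $X\setminus W_h$ cover $X\setminus W$. A weighted sum of the corresponding functionals has $W_h=W$. Hence the equality holds if and only if some $h$ in equilibrium satisfies $W_h\subset H\cap M$. By compactness, $W_h\subset H$ means that for each $k$ finitely many $O_{k,t}$ cover $W_h$, which is arithmetical in $h$. The inclusion $W_h\subset M$ means that each open rational ball meeting $W_h$ is visited infinitely often by some trajectory, which is $\Sigma^1_1$. ∎

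**Remark.** For $\delta<1$ the set $M$ can be approximated at a geometric rate. Every image contains $X/3$, so $a^{t+1}(x)\supset3^{-\delta^t}a^t(X)$ for all $x$. Therefore $3^{-\delta^t}a^t(X)\subset M\subset a^t(X)$.

## 3. Embedding a map in a star-shaped system

Let $f$ be a Lipschitz self-map of $Q=[0,1]^d$. A *Lyapunov function* is a continuous $u$ with $u\circ f\le u$. It is strict at $q$ if $u(f(q))<u(q)$. Let $N(f)$ be the set where no Lyapunov function is strict, and $N_{\rm Lip}(f)$ the set where no Lipschitz one is strict. Let $L(f)$ be the closure of the set of limit points of orbits.

Take $n=d+1$ and $\Pi=\{x\mid s(x)=0\}$. We shall place $f$ on this hyperplane, in the spirit of Smale's construction for competitive systems [13].

**Proposition 2.** *Let $\delta>1$. There exist an affine injection $\iota:Q\to X\cap\Pi$, a $\delta$-quasihomogeneous system $a$ and a 1-quasihomogeneous system $a_1$, whose images are single boxes, such that*

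$$\iota^{-1}W(a)=N(f),\qquad\iota^{-1}M(a)=L(f),\qquad\iota^{-1}W(a_1)=N_{\rm Lip}(f).$$

*If $f$ is piecewise affine, the systems can be taken polyhedral and $\iota$ rational.*

**Proof.** 1. *Construction.* Choose a rational $\eta>0$ with $4^{-\delta}\le\frac14-\frac32\eta$. Put $Q'=[-1,2]^d$ and $Q''=[-2,3]^d$, and let $\pi:Q''\to Q$ be the coordinatewise projection. Fix a rational linear isomorphism $J:E_d\to\{r=0\}$ and set

$$\iota_j(q)=p_j+\varepsilon(1+\eta/2)^jJq,\qquad D_j=\iota_j(Q''),\qquad 0\le j\le k.$$

First take $k$ so large that $\iota_0f\pi\iota_k^{-1}$ has Lipschitz constant at most $1/(4n+8)$. This constant does not depend on $\varepsilon$ or the $p_j$. Then take rational $p_j\in\Pi$ and $\varepsilon>0$ such that the $D_j$ are disjoint subsets of

$$K=\{\theta\in\Pi\mid|\theta-\mathbf 1|\le\min(\gamma,\eta/6)\}.$$

Define $g$ on these sets by $g\iota_j=\iota_{j+1}$ for $j<k$ and $g\iota_k=\iota_0f\pi$. Extend it to a Lipschitz map $\Pi\to K$ equal to $\mathbf 1$ outside a bounded set. If $f$ is piecewise affine, extend by triangulation. With $\iota=\iota_k$ we have $g^{k+1}\iota=\iota f$ on $Q$.

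Let $G(x)=r(x)g(x/r(x))$ if $r(x)>0$, and $G(x)=0$ otherwise. This map is Lipschitz, and is piecewise affine if $g$ is. Put

$$F(x)=G(x)-\eta s(x)\mathbf 1,\qquad a(x)=B(F(x)),\qquad a_1(x)=B(G(x)).$$

Since $G$ is positively homogeneous, $a_1$ is 1-quasihomogeneous. Next, $F(\lambda x)=\lambda F(x)-\eta(1-\lambda)\mathbf 1$. If $F_i(x)\ge\frac12$ and $\lambda\ge\frac14$, then

$$F_i(\lambda x)\ge(\lambda-2\eta(1-\lambda))F_i(x)\ge\lambda^\delta F_i(x).$$

The last inequality holds at $\lambda=\frac14$ and $\lambda=1$, hence between them by convexity. In all other cases $\lambda^\delta\max(F_i(x),\frac12)\le\frac12$. Thus $a$ is $\delta$-quasihomogeneous.

2. *Limit points.* By (1),

$$y\in a(x),\ s(y)<\gamma\quad\Longrightarrow\quad y\le F(x),\quad s(y)\ge(1+\eta)s(x). \tag{2}$$

A trajectory therefore either has $s\ge\gamma$ from some time on, or stays in $\Pi$ and is an orbit of $g$. Every orbit of $g$ in $X$ is a trajectory. Since $D_k$ is a neighborhood of $\iota(Q)$ in $\Pi$, we obtain $\iota^{-1}M(a)=L(f)$.

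3. *A comparison inequality.* Choose $\sigma\in(0,\gamma)$ such that each $D_j$ contains the closed $(2n+4)\sigma$-neighborhood of $\iota_j(Q')$ in $\Pi$. We claim that

$$x\le\theta\in\iota_j(Q'),\ s(x)\le\sigma\quad\Longrightarrow\quad F(x)\le g(\theta). \tag{3}$$

Write $r=r(x)$ and $s=s(x)$. We have $|x-\theta|\le ns$, so $|x/r-\theta|\le(2n+4)s$ and $x/r\in D_j$.

If $j<k$, then $g(\theta)=(1+\eta/2)\theta+c$ on $D_j$, where $c=p_{j+1}-(1+\eta/2)p_j\ge-\eta\mathbf 1$. Hence

$$F(x)-g(\theta)=(1+\eta/2)(x-\theta)-s(c+\eta\mathbf 1)\le0.$$

If $j=k$, then $|g(x/r)-g(\theta)|\le s/2$ and $g\ge\frac12\mathbf 1$. Hence $F(x)\le(1-s)g(x/r)\le g(\theta)$.

4. *Functionals for $a$.* If $h$ is in equilibrium for $a$ or $a_1$, then $h\iota$ is a Lyapunov function for $f$. It is strict at $q$ whenever $h$ is strict at $\iota q$.

Conversely, let $u$ be a Lyapunov function, normalized so that $1\le u\le2$. Set

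$$\bar u(\iota_jq)=\max\{u(\pi q),\ \min(2,1+\operatorname{dist}(q,Q))\}\qquad(q\in Q''),$$

and $\bar u=2$ elsewhere on $\Pi$. This function is continuous, and is Lipschitz if $u$ is. It satisfies $\bar u\circ g\le\bar u$, with strict inequality at $\iota q$ if $u$ is strict at $\pi q$. Define

$$\varphi(x)=\min\{\bar u(\theta)\mid\theta\in\Pi,\ \theta\ge x\},\qquad h(x)=(1-s(x)/\sigma)_+\,\varphi(x). \tag{4}$$

The minimum is taken over the simplex $x+s(x)\{v\ge0\mid r(v)=1\}$, so $\varphi$ is continuous. It is also nondecreasing.

Let $y\in a(x)$ and $h(y)>0$, and let $\theta$ attain $\varphi(x)$. Either $\bar u(\theta)=2$, or $\theta$ lies in some $\iota_j(Q')$ and (2), (3) give $y\le g(\theta)$. In both cases $\varphi(y)\le\varphi(x)$. Together with (2), this shows that $h$ is in equilibrium and is strict wherever $0<s<\sigma$.

If $u$ is strict at $\pi q$, then $h$ is also strict at $\iota q$, since $h\le\bar u(g\iota q)$ on $a(\iota q)$. Hence $\iota^{-1}W(a)=N(f)$.

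5. *Functionals for $a_1$.* For Lipschitz $u$, put $h_1(x)=(\bar u(x/r(x))-Cs(x))_+$ if $s(x)<\gamma$, and $h_1(x)=0$ otherwise, with $C\ge2/\gamma$. Let $y\in a_1(x)$ and $s(y)<\gamma$. Then $y\le G(x)$, so $\Delta=s(y)-s(x)\ge0$ and $|y-G(x)|\le n\Delta$. Consequently

$$|y/r(y)-g(x/r(x))|\le(2n+4)\Delta.$$

For large $C$, the functional $h_1$ is therefore in equilibrium, and is strict at $\iota q$ if $u$ is strict at $q$. The converse follows from the last assertion of Theorem A. ∎

To control the three sets on all of $X$, we add a second box. It lets every point stay where it is, except near one chosen point. For $q\in Q$ and $0<\rho<\sigma$ put

$$\ell(x)=\big(\rho-s(x)-|x-r(x)\iota q|\big)_+,\qquad b(x)=a(x)\cup B(x-\ell(x)\mathbf 1). \tag{5}$$

Since $\ell(\lambda x)\le\lambda\ell(x)$ for $\lambda\in[0,1]$, the system $b$ is $\delta$-quasihomogeneous.

**Proposition 3.** *Suppose that $q\notin\operatorname{cl}\{f^t(q)\mid t\ge1\}$.*

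*(i) If $q\in N(f)$, then $\iota q\in W(b)\setminus H(b)$.*

*(ii) If some Lyapunov function is strict at $\pi q'$ for all $q'$ with $|\iota q'-\iota q|<\rho$, then $W(b)=M(b)=H(b)=\{x\in X\mid\ell(x)=0\}$.*

**Proof.** (i) Since $a(x)\subset b(x)$, we have $\iota q\in W(a)\subset W(b)$. Consider a trajectory of $b$ with $x_0=\iota q$ and $s(x_t)<\rho$ for some $t\ge1$. By (1) and (2), all the earlier points also have $s<\rho$.

The first step cannot use the second box, because $\ell(x_0)=\rho$. Thus $x_1\le g(x_0)$. By (1), (3) and induction, $x_t\le g^j(x_0)$ for some $j\ge1$, and so $|x_t-g^j(x_0)|\le ns(x_t)$. The points $g^j(x_0)$ stay away from $x_0$. Hence $x_0\notin H(b)$.

(ii) If $\ell(x)=0$, then $x\in b(x)$, so $x$ belongs to all three sets. Now take the functional (4). A point $y$ of the second box with $h(y)>0$ satisfies $y\le x-\ell(x)\mathbf 1$. Together with step 4 above, this shows that $h$ is in equilibrium for $b$ and is strict wherever $\ell>0$. ∎

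## 4. Systems in the plane

We need a classical fact about the upper right Dini derivative $D^+$; see [15, Chapter VI].

**Lemma 1.** *Let $u$ be continuous on an interval, with $D^+u\le0$ outside a set $P$. Then $u$ is nonincreasing if $P$ is countable, or if $P$ has measure zero and $D^+u<+\infty$ everywhere.*

The second case follows from the first by subtracting small multiples of a continuous increasing function whose derivative is $+\infty$ on $P$.

**Theorem 1.** *Let $\delta>1$ and $n=2$. Give the $\delta$-quasihomogeneous box systems the topology of uniform convergence in $T$. The systems with $W=M=H$ form a non-Borel subset.*

**Proof.** For a compact $P\subset[\frac13,\frac23]$ containing both endpoints, set

$$f_P(z)=z+\operatorname{dist}(z,P)\quad(0\le z\le\tfrac56),\qquad f_P(z)=6(1-z)\quad(\tfrac56\le z\le1).$$

The orbit of $q=1$ is $1,0,\frac13,\frac13,\dots$

If $P$ is uncountable, it carries a nonatomic probability measure. The distribution function of this measure is a Lyapunov function, strict on $[\frac{17}{18},1]$.

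Let $P$ be countable and let $u$ be a Lyapunov function. For each gap $(\alpha,\beta)$ of $P$, the point $\beta$ has a backward orbit converging to $\alpha$, so $u(\beta)\le u(\alpha)$. Replace $u$ by its affine interpolant on each gap. Lemma 1 then gives $u(\frac23)\le u(\frac13)$. The point 1 has a backward orbit converging to $\frac23$, so

$$u(1)\le u(\tfrac23)\le u(\tfrac13)\le u(0)=u(f_P(1)).$$

Hence $1\in N(f_P)$.

The maps $f_P$ are 6-Lipschitz and agree at 0 and 1. All the choices in Section 3, including a sufficiently small $\rho$, can therefore be made independently of $P$. The system (5) then depends continuously on $P$ in the Hausdorff metric. By Proposition 3, it satisfies $W=M=H$ exactly when $P$ is uncountable. By Hurewicz's theorem [16, Theorem 27.5], this is not a Borel condition on $P$. ∎

## 5. A piecewise affine map

For infinite $P$ the map $f_P$ has infinitely many pieces. We shall instead let a machine enumerate the gaps of $P$ and push a coordinate $z$ across them. A Lyapunov function must be nonincreasing on every orbit, including those which represent no correct computation. A further coordinate $\tau$ will limit the effect of such orbits.

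**The set $P$.** Fix a uniformly computable sequence of nonempty trees $\mathcal T_e$ of finite sequences of natural numbers, such that the existence of an infinite path in $\mathcal T_e$ is $\Sigma^1_1$-complete. Let $A_e$ be the $e$-th recursively enumerable set. The infiniteness of $A_e$ is $\Pi^0_2$-complete. Both facts are in [14].

In the middle third of $[2^{-e-1},2^{-e}]$, $e\ge0$, we place a compact set $P_e$ as follows.

- Consider the binary sequences in which every initial segment of the form $0^{i_1}1b_1\cdots0^{i_k}1b_k$, with bits $b_j$, has $(i_1,\dots,i_k)\in\mathcal T_e$. Let $P_{2e}$ be their image in an affine copy of the ternary Cantor set. This set has measure zero. It is uncountable exactly when $\mathcal T_e$ has an infinite path.
- Let $P_{2e+1}$ be the initial segment of its middle third with relative length $2^{-|A_e|}$. It has measure zero exactly when $A_e$ is infinite.

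The set $P=\{0\}\cup\bigcup_eP_e$ is effectively closed. We can therefore computably list the closed triadic intervals $I_1,I_2,\ldots\subset[0,1]$ with $\operatorname{dist}(I_i,P)>|I_i|$. They cover $[0,1]\setminus P$.

**The machine.** It has two infinite stacks of bits. A nonterminal state either pushes a bit, or pops a bit and branches on it. The terminal states END, UP and DOWN pass to START without changing the stacks.

We read the two stacks together as one word, the pairs $(0,0),(0,1),(1,1),(1,0)$ standing for the digits $0,1,2$ and a separator $*$. A *block of length $i$* consists of $i$ digits followed by $*$. Let $\nu_0,\nu_1,\dots$ be a computable list, without repetitions, of all finite sequences of natural numbers. There are two routines.

1. From START, pop a letter. If it is a digit, go to END. Otherwise pop a block, of length $i$ say. If $i=0$, go to DOWN. If $i\ge1$, push the ternary digits of $I_i$, with the most significant on top, and go to UP.
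2. From a state CHECK, pop three blocks, of lengths $e,c,i$. Let $\nu_{c'}$ be $\nu_c$ followed by $i$. If $\nu_{c'}\in\mathcal T_e$, push the word $0^e{*}0^{c'}{*}$ and return to CHECK. Otherwise go to END.

The two stacks serve as the tape of a Turing machine. Scratch work is kept between their unread parts and removed afterwards. The state CHECK cannot be reached from START.

**The map.** We use the standard encoding [6, 7]. Number the states $p=0,\dots,p_{\max}$, and represent a stack $b_1b_2\dots$ by $\xi=2\sum b_j3^{-j}$. A configuration becomes the point $m=(4p+\xi_1,\xi_2)$ of $Q_0=[-1,4p_{\max}+2]\times[-1,2]$.

The *core* of a state is its square $\xi_1,\xi_2\in[0,1]$. A popping state has two cores instead, in which the popped coordinate lies in $[0,\frac13]$ or $[\frac23,1]$. A *cell* is the closed $\frac1{10}$-neighborhood of a core. The cells are disjoint.

On each cell let $\Phi$ be the affine map which changes the state and performs the instruction. Pushing $b$ is $\xi\mapsto(\xi+2b)/3$, and popping $b$ is its inverse. The image can meet only cells of the new state. Extend $\Phi$ to a piecewise affine self-map of $Q_0$, and let the integer $\Lambda\ge3$ be a Lipschitz constant for it. Let $\zeta(m)$ be the affine function equal to $(\xi_1+\xi_2)/2$ on the cell of UP.

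**Lemma 2.** *A finite or infinite orbit of $\Phi$ lying in the cells follows the instructions of some run of the machine. If it goes from START to UP in $t$ steps without meeting another terminal state, then $\operatorname{dist}(\zeta,P)\ge2\cdot3^{-t}$ at its end.*

**Proof.** By induction on nesting, a pop which matches an earlier push meets exactly the number produced by that push. It therefore returns the pushed bit. The unmatched pops define the initial contents of the stacks. This gives the first assertion.

Pushing a digit $j$ transforms the mean of $\xi_1,\xi_2$ by $\xi\mapsto(\xi+j)/3$. If $|I_i|=3^{-k}$, its $k$ digits are pushed onto numbers in $[-0.1,1.1]$. Hence $\zeta$ ends within $|I_i|/10$ of $I_i$, and $\operatorname{dist}(\zeta,P)\ge0.9\cdot3^{-k}$. Finally, $t>k$. ∎

For a set $S$ of states, let $d_S(m)$ be the distance to their cores, and put

$$\psi_S=(1-20d_S)_+,\qquad\chi_S=\min\{1,(2-20d_S)_+\}.$$

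Thus $\chi_S=1$ wherever $\psi_S>0$, and both functions vanish outside the cells of $S$. The subscripts "run" and "term" denote all nonterminal and all terminal states. On $Q_0\times[0,1]^2$ define $f(m,\tau,z)=(\Phi m,\tau',z')$ by

$$\begin{aligned}\tau'&=\min(\Lambda^{-2}\tau,\psi_{\rm run})+\psi_{\rm term},\\ z'&=\min\Big\{\psi_{\rm run}+\psi_{\rm term},\ z+\min\big(\psi_{\rm UP},(\tau-|z-\zeta|)_+\big)-\min(\psi_{\rm DOWN},z/2)\Big\},\end{aligned} \tag{6}$$

with all functions evaluated at $m$. After rescaling $Q_0$, this is a piecewise affine self-map of $[0,1]^4$.

**Lemma 3.** *There is a Lipschitz function $\Gamma(m,\tau)\ge0$, vanishing when $\tau=0$ and at the image of every point with $\psi_{\rm term}>0$, which has the following property. Let $u$ be continuous and nondecreasing on $[0,1]$, and constant on every interval disjoint from $P$. Let $\omega$ be its modulus of continuity. Then*

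$$U=u(z)+\omega(\Gamma(m,\tau))$$

*is a Lyapunov function for $f$. It is Lipschitz if $u$ is.*

**Proof.** For $t\ge0$ put $\beta_t=\Lambda^{-t}\sqrt\tau$ and

$$\chi_t=\min\{\chi_{\rm run}(m),\dots,\chi_{\rm run}(\Phi^{t-1}m),\chi_{\rm UP}(\Phi^tm)\},$$

$$\Gamma_t=\chi_t\,\beta_t\big(2\beta_t-\operatorname{dist}(\zeta(\Phi^tm),P)\big)_+,\qquad\Gamma=\sup_t\Gamma_t.$$

As functions of $m$, the factor $\chi_t$ is $20\Lambda^t$-Lipschitz and the distance is $\Lambda^t$-Lipschitz. Since $\beta_t\le\Lambda^{-t}$, each $\Gamma_t$ is 41-Lipschitz in $m$. For $D\ge0$, the expression $\beta(2\beta-D)_+$ is nondecreasing and 2-Lipschitz in $\beta^2$. Hence $\Gamma$ is Lipschitz. The modulus $\omega$ is continuous, and is Lipschitz if $u$ is, so the same holds for $U$.

Clearly $\Gamma=0$ if $\tau=0$ or if $m$ lies in no cell. By Lemma 2, $\Gamma=0$ on the cells of START. Hence $\Gamma(\Phi m,\tau')=0$ whenever $\psi_{\rm term}(m)>0$.

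Suppose that $\psi_{\rm term}(m)=0$. Then $z'\le z$. Either $\tau'=0$, or $\chi_{\rm run}(m)=1$ and $\tau'\le\Lambda^{-2}\tau$. In both cases $\Gamma_t(\Phi m,\tau')\le\Gamma_{t+1}(m,\tau)$, so $U$ does not increase.

Suppose that $\psi_{\rm term}(m)>0$. The new value of $U$ is $u(z')$, and we may assume $u(z')>u(z)$. Then $\psi_{\rm UP}(m)>0$ and $0<z'-z\le\tau$. Moreover, the interval $[z,z']\subset[\zeta-\tau,\zeta+\tau]$ meets $P$. Thus $\operatorname{dist}(\zeta,P)\le\tau\le\sqrt\tau$, and $\Gamma_0\ge\tau$. It follows that $u(z')\le u(z)+\omega(\tau)\le U(m,\tau,z)$. ∎

From now on we write points as (state, word, $\tau$, $z$). The points $o(z)=(\mathrm{START},0^\infty,1,z)$ are periodic. Let $q_e$ be the point at which the orbit of $(\mathrm{START},{*}{*}0^\infty,1,2^{-e})$ reaches DOWN. It is rational and computable from $e$, and $f(q_e)=o(2^{-e-1})$. In particular, its orbit is finite and never returns to $q_e$.

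**Lemma 4.** *Let $U$ be any Lyapunov function for $f$, and put $u(z)=U(o(z))$. Then $D^+u\le0$ on $[0,1)\setminus P$. If $U$ is strict at $q_e$, then $u(2^{-e})>u(2^{-e-1})$.*

**Proof.** Let $w$ be a finite word. The points $(\mathrm{START},0^jw0^\infty,1,z)$ tend to $o(z)$, and their orbits pass through $(\mathrm{START},w0^\infty,1,z)$. By continuity, $U\le u(z)$ on the orbit of the latter point. Taking $w={*}{*}$ gives the second assertion.

Now take $w={*}0^i{*}w'$, where $i\ge1$ and $w'$ is any word of digits. The orbit reaches UP with $\tau=\tau_i$, where $0<\tau_i\le|I_i|/2$ and $\tau_i$ does not depend on $w'$. As $w'$ varies, $\zeta$ runs through a dense subset of $I_i$. The machine then discards the digits and arrives at $o(z')$. Hence, by continuity,

$$u\big(\min\{1,z+(\tau_i-|z-\zeta|)_+\}\big)\le u(z)\qquad\forall\zeta\in I_i.$$

Given $z\in I_i$ and $0\le t\le\min(\tau_i,1-z)$, choose $\zeta\in I_i$ with $|z-\zeta|=\tau_i-t$. We obtain $u(z+t)\le u(z)$. ∎

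**Theorem 2.** *For the piecewise affine map (6), the set $N(f)$ is $\Pi^1_1$-complete, $N_{\rm Lip}(f)$ is $\Pi^0_2$-complete, and $L(f)$ is $\Sigma^1_1$-complete.*

**Proof.** The upper bounds follow from Propositions 1 and 2 and Theorem A.

1. We claim that

$$q_e\in N(f)\iff P_e\text{ is countable},\qquad q_e\in N_{\rm Lip}(f)\iff P_e\text{ has measure zero}. \tag{7}$$

The implications from right to left follow from Lemmas 1 and 4.

If $P_e$ is uncountable, apply Lemma 3 to the distribution function of a nonatomic probability measure on $P_e$. If $P_e$ has positive measure, use normalized Lebesgue measure, so that $U$ is Lipschitz. Consider any point within $2^{-e}/100$ of $q_e$. There $z$ lies to the right of $P_e$, while $z'\le z/2$ lies to its left. Thus $U\ge1$ before the step and $U=0$ after it. So $U$ is strict on this whole neighborhood.

This proves (7). Even and odd indices give the first and second assertions respectively.

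2. Let $q'_e=(\mathrm{CHECK},0^e{*}0^\infty,0,1)$. We claim that $q'_e\in L(f)$ if and only if $\mathcal T_e$ has an infinite path.

Given a path $(i_1,i_2,\dots)$, start at CHECK with $\tau=0$, $z=1$ and the word $0^e{*}0^c{*}0^{i_1}{*}0^{i_2}{*}\cdots$, where $\nu_c$ is empty. The orbit returns to CHECK infinitely often with distinct values of $c$. These return points converge to $q'_e$.

Conversely, suppose that an orbit visits a small neighborhood of $q'_e$ infinitely often. Since $P$ contains an interval, we may apply Lemma 3 with $u(0)=0<u(1)$. If $m$ ever left the cells, the next point would have $\tau=z=0$, and $U$ would vanish from then on. This is impossible because $U(q'_e)>0$.

By Lemma 2, the orbit follows a run which returns to CHECK infinitely often. Such a run traces an infinite path in one tree $\mathcal T_{e'}$, and its return points $m$ converge to $(\mathrm{CHECK},0^{e'}{*}0^\infty)$. Each of these limit points is isolated from the others. For a sufficiently small neighborhood, therefore, $e'=e$. ∎

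## 6. Polyhedral systems

We can now show that the bounds of Proposition 1 are attained.

**Theorem 3.** *Let $n=5$ and $\delta>1$.*

*(i) There is a 1-quasihomogeneous polyhedral system, whose images are single boxes, for which the set $W=M=H$ is $\Pi^0_2$-complete.*

*(ii) There is a $\delta$-quasihomogeneous polyhedral system, whose images are single boxes, for which $W$ is $\Pi^1_1$-complete and $M$ is $\Sigma^1_1$-complete.*

*(iii) The property $W=M=H$ is $\Sigma^1_1$-complete among $\delta$-quasihomogeneous polyhedral systems whose images are unions of two boxes.*

**Proof.** For (i) and (ii), apply Proposition 2 to the map of Theorem 2.

For (iii), let $b_e$ be the system (5) with $q=q_{2e}$ and $\rho=c\,4^{-e}$. Take the rational constant $c\in(0,\sigma)$ so small that the points $\pi q'$ of Proposition 3(ii) lie in the neighborhood of $q_{2e}$ used in the proof of (7). The sequence $b_e$ is computable. By Proposition 3, $W(b_e)=M(b_e)=H(b_e)$ if and only if $\mathcal T_e$ has an infinite path. ∎

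We conclude with two consequences. Call $\mu:\mathbb N\to\mathbb N$ a *modulus* for $h$ if $|x-y|<2^{-\mu(k)}$ implies $|h(x)-h(y)|\le2^{-k}$. Every Hölder function has a computable modulus.

**Corollary 1.** *For the system constructed in Theorem 3(ii) there is a rational point $x\notin W$ with the following property. No functional in equilibrium which is strict at $x$ has a hyperarithmetical modulus, and none has finite directional derivatives throughout $X$.*

**Proof.** Put $x_e=\iota q_{2e}$, and let $h$ be in equilibrium and strict at $x_e$. If $h$ had finite directional derivatives, $u(z)=h(\iota o(z))$ would have a finite right derivative everywhere. Since $P_{2e}$ has measure zero, this would contradict Lemmas 1 and 4.

Now fix $e$, $j$ and $\mu$. Consider functionals $0\le h\le1$ in equilibrium with modulus $\mu$ and with $h(x_e)-\max_{a(x_e)}h\ge1/j$. Rational points are dense in the graph of $a$ and in $a(x_e)$. These conditions are therefore a countable system of linear inequalities in the values of $h$ at rational points. By compactness, the system is solvable if and only if all its finite subsystems are. Solvability is thus arithmetical in $(e,j,\mu)$.

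By Kleene's theorem, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sequences [17, 4D.3]. So the indices $e$ for which $x_e$ has a strict functional with a hyperarithmetical modulus form a $\Pi^1_1$ set. This set is contained in the $\Sigma^1_1$-complete set $\{e\mid x_e\notin W\}$, and the inclusion must be proper. ∎

The classical way to recover $W$ from the dynamics is by transfinite prolongation [2, 3]. Let $R_0$ be the graph of $a$. For $\alpha>0$, let $R_\alpha$ be the closure of the transitive closure of $\bigcup_{\beta<\alpha}R_\beta$. Then $W=\{x\mid(x,x)\in R_\alpha\}$ for all sufficiently large $\alpha$. Under the hypotheses of Theorem A, $\alpha=1$ is enough.

**Corollary 2.** *For the system constructed in Theorem 3(ii), $W\ne\{x\mid(x,x)\in R_\alpha\}$ for every computable ordinal $\alpha$.*

**Proof.** Code a compact relation by the open rational boxes which it meets. Composition, and closure of a countable union, are arithmetical operations on these codes. By effective transfinite recursion, $R_\alpha$ has a hyperarithmetical code when $\alpha$ is computable. The set $\{x\mid(x,x)\in R_\alpha\}$ is then hyperarithmetical, whereas $W$ is $\Pi^1_1$-complete. ∎
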